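# A short proof of exact pointwise adaptation over Sobolev classes of densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probability density is to be estimated at one point from $n$ independent observations, its Sobolev regularity being unknown. Butucea found the exact asymptotic risk in this problem and an estimator that attains it. We give a short, self-contained proof of her theorem for the same estimator. A geometric series reduces the data-dependent bandwidth to a deterministic one. One moment inequality then gives the upper bounds, and Hölder's inequality gives the lower bounds. Neither empirical process theory nor a central limit theorem is needed.

**Keywords** Density estimation, exact constant, Lepski's method, moment inequality, pointwise risk

**MSC (2020):** Primary 62G07; secondary 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent real random variables with unknown density $f$, and let $x_0\in\mathbb R$ be the point at which $f$ is to be estimated. Write

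$$\mathcal Fg(u)=\int g(x)e^{-iux}dx,\qquad \|g^{(\beta)}\|_2^2=\frac1{2\pi}\int|\mathcal Fg(u)|^2|u|^{2\beta}du .$$

For $\beta>1/2$ and $L>0$, the Sobolev class $W(\beta,L)$ consists of the probability densities with $\|f^{(\beta)}\|_2\le L$. Each of them is identified with its continuous version. When $\beta$ is known, the minimax rate for $f(x_0)$ is $n^{-(\beta-1/2)/(2\beta)}$; see Donoho and Low [5]. When $\beta$ is unknown, a logarithmic factor is lost, and one asks for the exact constant in front of the slower rate.

This loss was discovered in the Gaussian white noise model by Lepskii [9], who also introduced the selection rule used below. Brown and Low [1] derived it from a constrained risk inequality, which was extended to other losses by Cai, Low and Zhao [4] and by Duchi and Ruan [6]. In white noise, exact constants were obtained by Lepski and Spokoiny [10] for Hölder classes, by Tsybakov [12] for Sobolev classes, and by Klemelä and Tsybakov [8] for more general linear functionals.

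For Sobolev densities, Butucea found the adaptive rate in [2] and the exact constant in [3]. Here the variance depends on $f(x_0)$, so the bandwidths contain a preliminary estimator computed from the same sample. The proof in [3], the only one we know of, controls these random bandwidths by bracketing entropy and a maximal inequality for empirical processes. It integrates the resulting tail bounds over three separate ranges. Its lower bound uses Lyapunov's theorem for the log-likelihood ratio.

The purpose of this paper is to prove the theorem of [3] without these tools. Our main observation is that the Fourier transform of the optimal kernel is a resolvent. The kernel estimator is therefore a power series in the relative error of the preliminary estimator. The coefficients are ordinary i.i.d. averages, and they all satisfy the same bias and variance bounds.

## 2 Results

Fix $L>0$ and $q>0$. Let $\rho_n>0$ satisfy $\rho_n\to0$ and $\liminf_n\rho_n\log n>0$. Put

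$$W_n(\beta,L)=\{f\in W(\beta,L):f(x_0)\ge\rho_n\},$$

$$R_{n,\beta}(f_n,\psi_{n,\beta})=\sup_{f\in W_n(\beta,L)}E_f\big[\psi_{n,\beta}^{-q}\,|f_n(x_0)-f(x_0)|^q\big].$$

The normalization $\psi_{n,\beta}$ stands inside the supremum and may depend on $f(x_0)$.

The regularity ranges over a grid $B_n=\{\beta_1<\dots<\beta_N\}$ of real numbers, where $N=N_n$ and $\beta_1>1/2$ is fixed. Let $B_-=B_n\setminus\{\beta_N\}$ and $d_n=\min\{1/2,\ \min_i(\beta_{i+1}-\beta_i)\}$. We assume

$$\beta_{N-1}\to\infty,\qquad \frac{d_n\log n}{\beta_N^2\log\log n}\to\infty. \tag{2.1}$$

In [3] the $\beta_i$ are integers, $\beta_N\to\infty$, the largest gap $\Delta_n$ is bounded, and $\Delta_n\log n/(\beta_N^2\log\log n)\to\infty$. These hypotheses imply (2.1) with $d_n=1/2$. Condition (2.1) also admits non-integer grids whose mesh tends to zero.

**Definition 2.1** ([3], [12]). *We call $\psi_{n,\beta}$ an adaptive rate of convergence, and $f_n^*$ a rate adaptive estimator, if the following two conditions hold.*

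1. $\limsup_n\sup_{\beta\in B_n}R_{n,\beta}(f_n^*,\psi_{n,\beta})<\infty$.
2. *Suppose that some estimator satisfies condition 1 with positive numbers $r_{n,\beta}$ in place of $\psi_{n,\beta}$, and that $r_{n,\beta'}/\psi_{n,\beta'}\to0$ at a fixed grid point $\beta'$. Then there is $\beta''\in B_n$, possibly depending on $n$, such that*
$$\frac{r_{n,\beta'}}{\psi_{n,\beta'}}\cdot\frac{r_{n,\beta''}}{\psi_{n,\beta''}}\to\infty .$$

In the ratios of condition 2, $\psi_{n,\beta}$ is evaluated at a fixed positive value of $f(x_0)$. For the rate (2.3) below, changing this value changes the ratios only by bounded factors.

### 2.1 The estimation procedure

We recall the three steps of the construction in [3]. The first is the truncated preliminary estimator

$$\widehat\rho=\max\{\widehat f_0,\rho_n\},\qquad \widehat f_0=\frac1{nh_0}\sum_{i=1}^nK_0\Big(\frac{X_i-x_0}{h_0}\Big).$$

Here $K_0$ is a bounded probability density with $\int|y|K_0(y)dy<\infty$. We require $n^{-1+\varepsilon_0}\le h_0\le n^{-\varepsilon_0}$ for some fixed $\varepsilon_0>0$ and all large $n$. Every bandwidth allowed by [3, (2.11)–(2.12)] has this property.

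For the second step, let $m_\beta(u)=(1+|u|^{2\beta})^{-1}$ and

$$K_\beta(x)=\frac1{2\pi}\int m_\beta(u)e^{iux}du,\qquad \nu_\beta^2=\frac1{2\pi}\int m_\beta^2,\qquad b_\beta^2=\frac1{2\pi}\int m_\beta(1-m_\beta).$$

With $k_\beta=\big(q/(2\beta(2\beta-1)L^2)\big)^{1/(2\beta)}$, define

$$\widehat h_\beta=k_\beta\Big(\frac{\widehat\rho\log n}n\Big)^{\frac1{2\beta}}\ \ (\beta\in B_-),\qquad \widehat h_{\beta_N}=n^{-\frac1{2\beta_N}},\qquad \widehat f_\beta=\frac1{n\widehat h_\beta}\sum_{i=1}^nK_\beta\Big(\frac{X_i-x_0}{\widehat h_\beta}\Big).$$

The third step is Lepski's rule, with thresholds

$$\widehat\eta_\beta=\nu_\beta\sqrt{\frac q{2\beta k_\beta}}\Big(\frac{\widehat\rho\log n}n\Big)^{\frac{\beta-1/2}{2\beta}}.$$

Call $\gamma\in B_n$ *admissible* if $|\widehat f_\alpha-\widehat f_\gamma|\le\widehat\eta_\alpha$ for all $\alpha\le\gamma$ in $B_n$. The point $\beta_1$ is always admissible. Let $\widehat\beta$ be the largest admissible point, and set

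$$f_n^*(x_0)=\widehat f_{\widehat\beta}. \tag{2.2}$$

### 2.2 Statement of results

Define

$$\psi_{n,\beta}=\begin{cases}b_\beta L^{\frac1{2\beta}}(2\beta)^{\frac{\beta+1/2}{2\beta}}\Big(\dfrac{qf(x_0)}{2\beta-1}\cdot\dfrac{\log n}n\Big)^{\frac{\beta-1/2}{2\beta}},&\beta\in B_-,\\[2mm] n^{-\frac{\beta-1/2}{2\beta}},&\beta=\beta_N.\end{cases} \tag{2.3}$$

**Theorem 2.2** (Butucea [3, Theorem 2.2]). *The estimator (2.2) and the normalization (2.3) satisfy*

$$\limsup_{n\to\infty}\ \sup_{\beta\in B_-}R_{n,\beta}(f_n^*,\psi_{n,\beta})\le1, \tag{2.4}$$

$$\liminf_{n\to\infty}\ \inf_{f_n}\ \sup_{\beta\in B_-}R_{n,\beta}(f_n,\psi_{n,\beta})\ge1, \tag{2.5}$$

$$\limsup_{n\to\infty}R_{n,\beta_N}(f_n^*,\psi_{n,\beta_N})<\infty. \tag{2.6}$$

*Moreover, $\psi_{n,\beta}$ is an adaptive rate of convergence and $f_n^*$ is rate adaptive.*

Several ideas in the proof are borrowed. We keep from [9], [12] and [3] the distinction between $\widehat\beta\ge\beta$ and $\widehat\beta<\beta$. The Fourier bound for the bias and the two hypotheses built from $K_\beta$ come from [12] and [3], and the restriction to an event where $\widehat\rho$ is accurate comes from [3]. Pathwise analysis of selection rules is common; see for example Goldenshluger and Lepski [7]. That one moment of suitable order can replace a Chernoff bound is classical; see Philips and Nelson [11]. Our change of measure is of the kind used in [1], [4] and [6], with a Hölder exponent close to one so as to keep the constant. The step we have not seen elsewhere is the expansion (4.1), which lets the whole upper bound be carried out with Minkowski's inequality.

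Section 3 collects deterministic estimates. Section 4 proves and applies the moment inequality. The upper and lower bounds follow in Sections 5 and 6. No result from the papers cited above is used.

## 3 Auxiliary results

By translation we take $x_0=0$, and we write $\ell=\log n$. Until the end of Section 5, let $\beta\in B_n$, $f\in W_n(\beta,L)$ and $v=f(0)$, and let $\alpha,\gamma$ denote grid points not exceeding $\beta$. All estimates hold for large $n$, **uniformly in $f,\alpha,\gamma,\beta$**. The positive constants $c,C$ may change from line to line.

We write $x\approx y$ if $\ell^{-C}\le x/y\le\ell^C$. A quantity is *negligible* if it is $O(\ell^{-k})$ for every $k$. Since $Nd_n\le\beta_N$, condition (2.1) gives $N\le\ell$ and $\beta_N=o(\ell)$. It also shows that, for every fixed $c>0$,

$$n^{-cd_n/\beta_N^2},\quad\text{and hence }\ n^{-cd_n/\beta_N}\text{ and }n^{-c/\beta_N},\quad\text{are negligible.} \tag{3.1}$$

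Fix a number $a$ with $0<a<\min\{1,\beta_1-1/2\}$.

**Lemma 3.1** *We have $\|f^{(r)}\|_2\le C$ for $0\le r\le\beta$. Also $\|f\|_\infty\le C$, and $|f(x)-v|\le C|x|^a$ for all $x$.*

**Proof.** For the first bound, use $|\mathcal Ff|\le1$ on $[-1,1]$ and $|u|^{2r}\le|u|^{2\beta}$ elsewhere. The same splitting and the Cauchy–Schwarz inequality give

$$\int|\mathcal Ff(u)|(1+|u|^a)du\le4+2\sqrt{2\pi}\,L\Big(\int_{|u|>1}|u|^{2a-2\beta_1}du\Big)^{1/2}\le C.$$

The other two bounds follow by Fourier inversion, since $|e^{iux}-1|\le2|ux|^a$. $\square$

In particular, $v\approx1$. We next record some properties of the kernel. We have $m_\gamma(u)\le\min\{1,|u|^{-2\beta_1}\}$, and $m_\gamma\ge1/2$ on $[-1,1]$. Therefore $\int m_\gamma\le C$, $b_\gamma\le C$ and $c\le\nu_\gamma\le C$. Integrating the identity $-um_\gamma'=2\gamma m_\gamma(1-m_\gamma)$ by parts gives

$$K_\gamma(0)=\nu_\gamma^2+b_\gamma^2=2\gamma b_\gamma^2. \tag{3.2}$$

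Let $h_\gamma$ and $\eta_\gamma$ be obtained from $\widehat h_\gamma$ and $\widehat\eta_\gamma$ by replacing $\widehat\rho$ with $v$. Put

$$s_\gamma^2=\frac{v\nu_\gamma^2}{nh_\gamma},\qquad p_\gamma=\frac{q\ell}{2\gamma}.$$

Then $p_\gamma\le q\ell$, and $p_\gamma\to\infty$ uniformly. For $\gamma\in B_-$, the definitions and (3.2) give

$$(2\gamma-1)L^2nh_\gamma^{2\gamma}=vp_\gamma,\qquad \eta_\gamma=s_\gamma\sqrt{p_\gamma}=(2\gamma-1)Lb_\gamma h_\gamma^{\gamma-1/2},\qquad \psi_{n,\gamma}=2\gamma Lb_\gamma h_\gamma^{\gamma-1/2}. \tag{3.3}$$

For all $\gamma$, including $\beta_N$, we have $h_\gamma^{2\gamma}\approx1/n$ and

$$s_\gamma\approx\eta_\gamma\approx\psi_{n,\gamma}\approx h_\gamma^{\gamma-1/2}\approx n^{-\frac12+\frac1{4\gamma}}. \tag{3.4}$$

The bias will be bounded by

$$D_\gamma=\frac1{2\pi}\int\big(1-m_\gamma(h_\gamma u)\big)|\mathcal Ff(u)|\,du .$$

**Lemma 3.2** *We have $D_\beta\le Lb_\beta h_\beta^{\beta-1/2}$. If $\alpha<\gamma\le\beta$, then $(D_\alpha+D_\gamma+s_\gamma)/\eta_\alpha$ is negligible.*

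**Proof.** For $\gamma\le r\le\min\{\beta,2\gamma\}$, the Cauchy–Schwarz inequality gives

$$D_\gamma\le\|f^{(r)}\|_2\,h_\gamma^{r-1/2}\Big(\frac1{2\pi}\int\frac{|u|^{4\gamma-2r}}{(1+|u|^{2\gamma})^2}du\Big)^{1/2}.$$

The case $r=\gamma=\beta$ is the first claim.

If $\gamma<\beta$, take $r=\gamma+d_n$. The integrand is at most $\min\{1,|u|^{-2\beta_1}\}$, so $D_\gamma/s_\gamma\le\ell^Cn^{-d_n/(2\gamma)}$, which is negligible. Applied to $\alpha$, this shows that $D_\alpha/\eta_\alpha$ is negligible. We have also shown that $D_\gamma\le\ell^Cs_\gamma$ for every $\gamma\le\beta$. Finally, $s_\gamma/\eta_\alpha\approx n^{-(\gamma-\alpha)/(4\alpha\gamma)}$ is negligible by (3.1). $\square$

## 4 A moment inequality and its applications

For a random variable $Y$, write $\|Y\|_p=(E_f|Y|^p)^{1/p}$.

### 4.1 Moment bounds

The following lemma is a form of the usual Bernstein computation. We need its exact factor $e^{-1/2}$.

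**Lemma 4.1** *Let $S$ be a finite sum of independent centered variables, each bounded in absolute value by $M$, and let $\operatorname{Var}S\le\sigma^2$ with $\sigma>0$. If $p\ge1$ and $p^{3/2}M\le\sigma$, then*

$$\|S\|_p\le4^{1/p}\sigma\sqrt{p/e}.$$

**Proof.** Put $\theta=\sqrt p/\sigma$, so that $\theta M\le1/p\le1$. The inequality $e^x\le1+x+x^2(1+|x|)/2$ holds for $|x|\le1$. Together with independence, it gives $Ee^{\pm\theta S}\le e^{(p+1)/2}$. Since $|x|^p\le(p/e)^pe^{|x|}$,

$$E|S|^p\le2\Big(\frac p{e\theta}\Big)^pe^{(p+1)/2}=2\sqrt e\,\big(\sigma\sqrt{p/e}\big)^p,$$

and $2\sqrt e<4$. $\square$

Let $T=\widehat\rho/v-1$ and $A=\{|T|\le1/\ell\}$. On $A$ we have $|\widehat\eta_\gamma/\eta_\gamma-1|\le1/\ell$ for all $\gamma$.

**Lemma 4.2** *For every fixed $k$, $P_f(\bar A)=O(n^{-k})$.*

**Proof.** By Lemma 3.1, the bias of $\widehat f_0$ is at most $Ch_0^a$ in absolute value. For each fixed $p\ge1$ and large $n$, Lemma 4.1 applies to $\widehat f_0-E_f\widehat f_0$ with $M=\sigma^2=C/(nh_0)$. Hence $\|\widehat f_0-v\|_p=O(n^{-a\varepsilon_0/2})$. Since $v\ge\rho_n\ge c/\ell$, we have $|T|\le C\ell|\widehat f_0-v|$. Markov's inequality gives $P_f(\bar A)=O(\ell^{2p}n^{-pa\varepsilon_0/2})$, and $p$ is arbitrary. $\square$

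We now bound the errors $\xi_\gamma=|\widehat f_\gamma-v|\,I(A)$ of the estimators with random bandwidth.

**Theorem 4.3** *For $\gamma\le\beta$ and $1\le p\le q\ell$,*

$$\|\xi_\gamma\|_p\le(1+C/\ell)\big(D_\gamma+4^{1/p}s_\gamma\sqrt{p/e}\big).$$

**Proof.** Write $m=m_\gamma$ and $h=h_\gamma$. If $\gamma\in B_-$, then $\widehat h_\gamma^{2\gamma}=(1+T)h^{2\gamma}$. If $\gamma=\beta_N$, read $T$ as $0$ in the next formula. On $A$,

$$m(\widehat h_\gamma u)=\frac{m(hu)}{1+T(1-m(hu))}=\sum_{k\ge0}(-T)^k\mu_k(hu),\qquad \mu_k=m(1-m)^k. \tag{4.1}$$

Put

$$G_k(y)=\frac1{2\pi}\int\mu_k(u)e^{iuy}du,\qquad Y_k=\frac1{nh}\sum_{i=1}^nG_k(X_i/h)-vI(k=0).$$

Since $0\le\mu_k\le m$ and $m$ is integrable, (4.1) can be inverted term by term. This gives

$$\xi_\gamma\le\sum_{k\ge0}\ell^{-k}|Y_k|. \tag{4.2}$$

The preliminary estimator no longer appears on the right. We bound $\|Y_k\|_p$ uniformly in $k$.

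*Mean.* We have $E_fY_k=\frac1{2\pi}\int\big(\mu_k(hu)-I(k=0)\big)\mathcal Ff(u)du$ and $|\mu_k-I(k=0)|\le1-m$. Thus $|E_fY_k|\le D_\gamma$.

*Variance.* The bound $\mu_k\le m$ gives $\|G_k\|_\infty\le C$ and $\|G_k\|_2\le\nu_\gamma$. On each half-line, $\mu_k$ is unimodal with values in $[0,1]$, because $m$ is monotone there and $t(1-t)^k$ is unimodal on $[0,1]$. So $\int|\mu_k'|\le4$, and integration by parts gives $|G_k(y)|\le1/|y|$. As $a<1$, it follows that $\int|y|^aG_k^2(y)dy\le C$. By Lemma 3.1,

$$\operatorname{Var}Y_k\le\frac1{nh}\int G_k^2(y)f(hy)dy\le\frac{v\nu_\gamma^2+Ch^a}{nh}\le\sigma^2,\qquad\text{where }\sigma=(1+1/\ell)s_\gamma .$$

The last step holds because $h^a/v\approx n^{-a/(2\gamma)}$ is negligible.

*Summands.* The centered summands of $Y_k$ are bounded by $M=C/(nh)$. Moreover, $p^{3/2}M/\sigma\le\ell^Cn^{-1/2+1/(4\beta_1)}\le1$.

Lemma 4.1 now gives $\|Y_k\|_p\le D_\gamma+4^{1/p}\sigma\sqrt{p/e}$. Apply Minkowski's inequality to (4.2). $\square$

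### 4.2 Risk of undershooting

**Theorem 4.4** *We have*

$$E_f\big[|f_n^*(0)-v|^q\,I(A\cap\{\widehat\beta<\beta\})\big]\le\ell^Cn^{-q/2}.$$

**Proof.** Suppose that $A$ occurs and $\widehat\beta<\beta$. Let $\gamma\le\beta$ be the grid point following $\widehat\beta$. It is not admissible, so some $\alpha\le\widehat\beta$ satisfies

$$\widehat\eta_\alpha<|\widehat f_\alpha-\widehat f_\gamma|\le\xi_\alpha+\xi_\gamma .$$

Since $\widehat\beta$ is admissible, $|f_n^*(0)-v|\le\widehat\eta_\alpha+\xi_\alpha\le2(\xi_\alpha+\xi_\gamma)$. With $t_\alpha=(1-1/\ell)\eta_\alpha$, we obtain the pathwise inequality

$$|f_n^*(0)-v|^q\,I(A\cap\{\widehat\beta<\beta\})\le2^q\sum_{\alpha<\gamma\le\beta}(\xi_\alpha+\xi_\gamma)^q\,I(\xi_\alpha+\xi_\gamma>t_\alpha). \tag{4.3}$$

Fix a pair $\alpha<\gamma$, let $V=\xi_\alpha+\xi_\gamma$, and choose $p=p_\alpha$. Then $\max\{1,q\}\le p\le q\ell$ and $s_\alpha\sqrt p=\eta_\alpha$. Theorem 4.3 and Lemma 3.2 give

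$$\|V\|_p\le(1+C/\ell)\big(4^{1/p}e^{-1/2}\eta_\alpha+D_\alpha+D_\gamma+4s_\gamma\sqrt{q\ell}\big)\le(1+C/\ell)\,4^{1/p}e^{-1/2}\,t_\alpha .$$

The factor $(1+C/\ell)^p$ is bounded. Hence, by (3.4),

$$E_f[V^qI(V>t_\alpha)]\le t_\alpha^{q-p}E_fV^p\le C\eta_\alpha^qe^{-p/2}=C\eta_\alpha^qn^{-q/(4\alpha)}\le\ell^Cn^{-q/2}.$$

The sum in (4.3) has at most $N^2\le\ell^2$ terms. $\square$

## 5 Upper bound

We prove (2.4) and (2.6) together, by splitting $\psi_{n,\beta}^{-q}E_f|f_n^*(0)-v|^q$ over three events.

*The event $\bar A$.* Since $\widehat\rho\ge\rho_n$, all the bandwidths used by $f_n^*$ are at least $n^{-2}$. Thus $|f_n^*(0)-v|/\psi_{n,\beta}\le Cn^3$, and this event contributes $o(1)$ by Lemma 4.2.

*The event $A\cap\{\widehat\beta<\beta\}$.* By Theorem 4.4 and (3.4), the contribution is at most $\ell^Cn^{-q/(4\beta)}$. This is $o(1)$ by (3.1).

*The event $A\cap\{\widehat\beta\ge\beta\}$.* Let $p=\max\{1,q\}$. Theorem 4.3 and Lemma 3.2 give

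$$\|\xi_\beta\|_p\le(1+C/\ell)Lb_\beta h_\beta^{\beta-1/2}+Cs_\beta. \tag{5.1}$$

If $\beta\in B_-$, the admissibility of $\widehat\beta$ shows that the error on this event is at most $(1+1/\ell)\eta_\beta+\xi_\beta$. By (3.3), $\eta_\beta+Lb_\beta h_\beta^{\beta-1/2}=\psi_{n,\beta}$ and $s_\beta\le\psi_{n,\beta}/\sqrt{p_\beta}$. Therefore

$$\big\|(1+1/\ell)\eta_\beta+\xi_\beta\big\|_p\le\big(1+C/\ell+C/\sqrt{p_\beta}\big)\psi_{n,\beta}=(1+o(1))\psi_{n,\beta}.$$

Since $q\le p$, the contribution is at most $1+o(1)$. This proves (2.4).

If $\beta=\beta_N$, the error on this event equals $\xi_\beta$. Here $h_\beta^{\beta-1/2}=\psi_{n,\beta}$ and $s_\beta=\nu_\beta\sqrt v\,\psi_{n,\beta}$, so the right side of (5.1) is at most $C\psi_{n,\beta}$. This proves (2.6). $\square$

## 6 Lower bound

Fix $0<\kappa<1$ and a number $\beta$ that belongs to $B_-$ for all large $n$. Constants may now depend on $\kappa$ and $\beta$.

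### 6.1 Two hypotheses

**Lemma 6.1** *There is a real function $G\in C_c^\infty(\mathbb R)$ with $\int G=0$ and*

$$\|G^{(\beta)}\|_2<b_\beta,\qquad\|G\|_2^2<\kappa\nu_\beta^2,\qquad G(0)>\kappa K_\beta(0).$$

**Proof.** Consider the real Sobolev space $H^\beta(\mathbb R)$ with norm $\|G\|_2+\|G^{(\beta)}\|_2$. Evaluation at $0$ is continuous because $\beta>1/2$, so the three inequalities define an open set. Since $\|K_\beta\|_2=\nu_\beta$ and $\|K_\beta^{(\beta)}\|_2=b_\beta$, this set contains $tK_\beta$ for $\kappa<t<\sqrt\kappa$. The space $C_c^\infty$ is dense in $H^\beta$, so the set contains some $H\in C_c^\infty$. The function $R^{-1}H(\cdot/R)$ has the same integral as $H$, and its norm is $O(R^{-1/2})$ as $R\to\infty$. Take $G=H-R^{-1}H(\cdot/R)$ with $R$ large. $\square$

Our first hypothesis is the Fejér density

$$f_0(x)=\frac{1-\cos\delta x}{\pi\delta x^2},\qquad \mathcal Ff_0(u)=(1-|u|/\delta)_+ .$$

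For $0<\delta\le1$, it satisfies $\|f_0^{(\gamma)}\|_2\le\sqrt\delta$ for every $\gamma>0$. Fix such a $\delta$ with $\sqrt\delta+L\|G^{(\beta)}\|_2/b_\beta\le L$. Put $v=f_0(0)>0$, and let $h=h_\beta$ and $\psi=\psi_{n,\beta}$ be computed at this $v$. Our second hypothesis is

$$f_1=f_0+g,\qquad g(x)=\frac L{b_\beta}h^{\beta-1/2}G(x/h).$$

The function $g$ has integral zero and tends to zero uniformly, and its support shrinks to $\{0\}$. Hence $f_1$ is a density for large $n$, and $f_1(0)\to v$. Also $\|g^{(\beta)}\|_2=L\|G^{(\beta)}\|_2/b_\beta$. Since $\rho_n\to0$, for large $n$ we have

$$f_1\in W_n(\beta,L),\qquad f_0\in W_n(\gamma,L)\quad\text{for every }\gamma\in B_n .$$

By (3.2) and (3.3), there is a fixed $\varepsilon>0$ such that

$$g(0)=\frac{G(0)}{K_\beta(0)}\psi=(\kappa+2\varepsilon)\psi,\qquad n\int\frac{g^2}{f_0}=(1+o(1))\frac{\|G\|_2^2}{\nu_\beta^2}\,p_\beta. \tag{6.1}$$

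Let $P_j$ and $E_j$ refer to a sample of size $n$ from $f_j$.

**Lemma 6.2** *For large $n$, every estimator $f_n$ with $E_1|f_n(0)-f_1(0)|^q\le(\kappa\psi)^q$ satisfies*

$$E_0|f_n(0)-v|^q\ge c\,\psi^qn^{-\kappa q/(4\beta)}.$$

**Proof.** Let $F=\{|f_n(0)-v|\ge\varepsilon\psi\}$. Outside $F$ we have $|f_n(0)-f_1(0)|\ge(\kappa+\varepsilon)\psi$, by (6.1). Markov's inequality gives $P_1(F)\ge1-(\kappa/(\kappa+\varepsilon))^q>0$.

Fix $r>1$ with $r\|G\|_2^2<\kappa\nu_\beta^2$, and let $\Lambda=dP_1/dP_0$. On the support of $g$, the ratio $g/f_0$ tends to zero uniformly. Taylor's formula, $\int g=0$ and (6.1) give

$$E_0\Lambda^r=\Big(\int(1+g/f_0)^rf_0\Big)^n\le\exp\Big\{(1+o(1))\frac{r(r-1)}2\,n\int\frac{g^2}{f_0}\Big\}\le e^{(r-1)\kappa p_\beta/2}.$$

By Hölder's inequality, $P_1(F)^r\le P_0(F)^{r-1}E_0\Lambda^r$. Hence $P_0(F)\ge ce^{-\kappa p_\beta/2}=cn^{-\kappa q/(4\beta)}$. Finally, $E_0|f_n(0)-v|^q\ge(\varepsilon\psi)^qP_0(F)$. $\square$

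### 6.2 Proof of the lower bound

Suppose that (2.5) fails. Then there are $0<\kappa'<\kappa<1$ and estimators $f_n$ such that $\sup_{\gamma\in B_-}R_{n,\gamma}(f_n,\psi_{n,\gamma})\le(\kappa')^q$ along a subsequence.

Take $\beta=\beta_1$. Since $f_1(0)\to v$, the normalization at $f_1$ is $(1+o(1))\psi$, so Lemma 6.2 applies along the subsequence. Evaluating the risk at $f_0$ and using (3.4), we obtain

$$R_{n,\beta_{N-1}}(f_n,\psi_{n,\beta_{N-1}})\ge\ell^{-C}\,n^{\frac q4\left(\frac{1-\kappa}{\beta_1}-\frac1{\beta_{N-1}}\right)}.$$

The right side tends to infinity because $\beta_{N-1}\to\infty$. This contradiction proves (2.5).

### 6.3 Adaptivity of the rate

Condition 1 of Definition 2.1 follows from (2.4) and (2.6). Let an estimator $f_n$, numbers $r_{n,\gamma}$ and a point $\beta'$ be as in condition 2. Since $\beta'$ is fixed, it lies in $B_-$ for large $n$. Take $\beta=\beta'$ and $\kappa=1/3$. Then

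$$E_1|f_n(0)-f_1(0)|^q\le Cr_{n,\beta'}^q=o(\psi^q),$$

so Lemma 6.2 applies. Since $f_0$ belongs to all the classes,

$$r_{n,\gamma}\ge c\,\psi_{n,\beta'}\,n^{-1/(12\beta')}\qquad\text{for every }\gamma\in B_n .$$

Use this at $\gamma=\beta'$ and at any grid point $\beta''\ge4\beta'$, for instance $\beta_N$. By (3.4),

$$\frac{r_{n,\beta'}}{\psi_{n,\beta'}}\cdot\frac{r_{n,\beta''}}{\psi_{n,\beta''}}\ge c\,n^{-1/(6\beta')}\frac{\psi_{n,\beta'}}{\psi_{n,\beta''}}\ge\ell^{-C}n^{1/(48\beta')}\to\infty .$$

This completes the proof of Theorem 2.2. $\square$

## References

[1] BROWN L.D. and LOW M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535

[2] BUTUCEA C. (2000) The adaptive rate of convergence in a problem of pointwise density estimation. *Statist. Probab. Letters* **47** 85–90

[3] BUTUCEA C. (2001) Exact adaptive pointwise estimation on Sobolev classes of densities. *ESAIM Probab. Statist.* **5** 1–31

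[4] CAI T.T., LOW M.G. and ZHAO L.H. (2007) Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13** 1–19

[5] DONOHO D.L. and LOW M.G. (1992) Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970

[6] DUCHI J.C. and RUAN F. (2018) A constrained risk inequality for general losses. arXiv:1804.08116

[7] GOLDENSHLUGER A. and LEPSKI O. (2012) On adaptive minimax density estimation on $\mathbb R^d$. arXiv:1210.1715

[8] KLEMELÄ J. and TSYBAKOV A.B. (2001) Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600

[9] LEPSKII O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466

[10] LEPSKI O.V. and SPOKOINY V.G. (1997) Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546

[11] PHILIPS T.K. and NELSON R. (1995) The moment bound is tighter than Chernoff's bound for positive tail probabilities. *Amer. Statist.* **49** 175–178

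[12] TSYBAKOV A.B. (1998) Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469
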